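\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[margin=2.4cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{5pt}{}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\lb}{\boldsymbol{l}}
\newcommand{\ub}{\boldsymbol{u}}
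\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Qb}{\boldsymbol{Q}}
\newcommand{\Wb}{\boldsymbol{W}}
\newcommand{\zerob}{\boldsymbol{0}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\title{\bf Max-out networks of nearly linear size for convex PWQ functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent\textbf{\textit{Abstract}.} {\bf Convex piecewise quadratic (PWQ) functions, such as the optimal value functions of linear MPC, can be represented exactly by max-out neural networks (NN) with one hidden layer and two neurons. The size of such a network is determined by the number of channels per neuron. For scalar inputs, Teichrib and Schulze Darup showed that one channel per segment suffices. We prove a nearly linear bound in every fixed dimension $n$. A convex PWQ function on a triangulation with $N$ simplices needs only $O(N\ln^n(2\kappa))$ channels, where $\kappa$ measures the distortion between neighboring simplices and $\ln\kappa$ is at most proportional to the bit length of the vertices. For shape-regular triangulations, this gives the optimal order $O(N)$. In contrast to earlier constructions, both neurons use quadratic terms. This is necessary: with a piecewise affine second neuron, order $N^{4/3}$ channels can be required for $n=3$ and $\ln\kappa=O(\ln N)$. We also prove that neither convexity nor the dependence on $\kappa$ can be dropped.}

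\section{Introduction}

Many learning-based control schemes approximate a policy or a value function by an artificial neural network (NN). If the structure of the target is known, it is natural to select a topology that can reproduce it without error, and to keep this topology small. Linear model predictive control (MPC) is a standard test case, because its control law is piecewise affine (PWA) and its optimal value function is convex and piecewise quadratic (PWQ) \cite{Bemporad2002}. For convex PWA functions, the design problem has a simple answer. One max-out neuron \cite{Goodfellow2013} with one channel per segment is enough in any dimension.

For convex PWQ functions of one variable, Teichrib and Schulze Darup \cite{TSD2022} found an equally economical answer. After the input is augmented by its square, two max-out neurons with one channel per segment suffice. They conjectured that two neurons also suffice in higher dimensions, and later obtained exact max-out representations of continuous PWQ functions on polyhedral partitions \cite{TSD2025}. In both works, one neuron computes a convex PWA correction and the other computes the corrected function. Related results concern other architectures. Lai and Lim \cite{LaiLim2025} write every spline on $\R^n$ as a max-min expression in polynomials. For quadratic splines on $J$ hyperplanes, they use degree at most five and index sets of size $O(J^{2n^2})$. Hu and Xu \cite{HuXu2026} represent finite element functions by networks with three hidden layers, whose size is linear if the vertex degrees are bounded.

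The existence of two-neuron representations is thus settled. We address the quantitative part of \cite{TSD2022}, namely whether the number of channels remains proportional to the size of the partition. Our main result, Corollary~\ref{cor:main}, shows that it does in every fixed dimension $n$, up to a logarithmic factor: a triangulation with $N$ simplices and distortion $\kappa$ requires $O(N\ln^n(2\kappa))$ channels. For comparison, the standard approach of extending all facets to hyperplanes gives $O(N^n)$. No assumption on vertex degrees or on convex liftability is made. We further prove that, for $n=3$, no construction with a PWA correction can attain the new bound.

The paper is structured as follows. Section~\ref{sec:background} introduces triangulations and max-out-NN and recalls the known construction. Section~\ref{sec:main} develops quadratic liftings and derives the main result. Section~\ref{sec:examples} presents examples that yield lower bounds, and Section~\ref{sec:conclusion} lists open problems.

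\section{Preliminaries and background}\label{sec:background}

We consider convex functions $\varphi$ on an $n$-dimensional convex polytope $\Dc\subset\R^n$ that satisfy
\begin{equation}\label{eq:PWQ}
\varphi(\xb)=\xb^\top\Qb^{(i)}\xb+\xb^\top\lb^{(i)}+c^{(i)}\quad\text{if }\xb\in\Rc^{(i)},\qquad i\in\{1,\dots,s\},
\end{equation}
where the full-dimensional convex polytopes $\Rc^{(i)}$ cover $\Dc$ and have disjoint interiors. A \emph{quadratic} is a polynomial of degree at most two. We set $m:=n+1$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $n$.

\subsection{Triangulations, fans, and links}\label{subsec:fans}

Every such partition can be refined to a triangulation, i.e., to $n$-simplices that meet in common faces. We fix one and denote the number of its simplices by $N$. We write $\Rc_\sigma$ for the simplex with vertex set $\sigma$ and $\varphi_\sigma$ for the quadratic that agrees with $\varphi$ on $\Rc_\sigma$.

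Our construction is recursive and is most easily described for cones. By a \emph{fan} in a $d$-dimensional vector space $V$, we mean a finite collection $\Sigma$ of $d$-dimensional simplicial cones that meet in common faces and whose union $\Kc$ is convex. A generator is fixed on every ray, and cones and faces are identified with their sets of generators. Each $\sigma\in\Sigma$ is a basis of $V$. We denote its coordinate functionals by $\lambda_v^\sigma$, $v\in\sigma$, and set
$$
\norm{\xb}_\sigma:=\sum_{v\in\sigma}|\lambda^\sigma_v(\xb)|.
$$
For $\xb\in\Kc$ lying in the cone $\tau$, let $\lambda_v(\xb):=\lambda_v^\tau(\xb)$ if $v\in\tau$ and $\lambda_v(\xb):=0$ otherwise. This does not depend on the choice of $\tau$ and defines continuous functions $\lambda_v\geq0$ on $\Kc$. The function
$$
\Delta_\sigma(\xb):=\sum_{v\notin\sigma}\lambda_v(\xb)
$$
is positively homogeneous and vanishes exactly on the cone $\sigma$.

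By identifying $\xb\in\R^n$ with $(\xb,1)\in\R^m$, we regard the triangulation as a fan in $\R^m$ that is generated by the vertices. The $\lambda_v^\sigma$ are then barycentric coordinates. The \emph{distortion} of the triangulation is the smallest $\kappa\geq1$ such that
\begin{equation}\label{eq:kappa}
\norm{\cdot}_\sigma\leq\kappa\,\norm{\cdot}_\tau
\end{equation}
whenever $\sigma$ and $\tau$ share a generator. It is enough to check \eqref{eq:kappa} at the generators of $\tau$. The distortion is local and affinely invariant. It is bounded for shape-regular families of triangulations, however strongly they are graded. If the vertex coordinates are quotients of integers with at most $b$ bits, Cramer's rule gives
\begin{equation}\label{eq:bits}
\ln\kappa=O(b).
\end{equation}

Finally, let $F$ be a nonempty face of a fan $\Sigma$ and let $\pi_F:V\to V/\operatorname{span}F$ be the quotient map. The cones $\sigma/F:=\pi_F(\sigma\setminus F)$ with $\sigma\supseteq F$ form the \emph{link} $\Sigma/F$, which is a fan of dimension $d-|F|$. Its union is the convex set $\pi_F(\Kc)$. Indeed, for $\xb\in\Kc$ and $\zb$ in the relative interior of $F$, the point $\zb+t\xb$ lies in a cone containing $F$ for small $t>0$. Coordinates with respect to $\sigma/F$ arise from those with respect to $\sigma$ by deleting the entries in $F$. This has two consequences. First, if \eqref{eq:kappa} holds for cones of $\Sigma$ that share a generator, then it holds for \emph{all} pairs of cones of $\Sigma/F$. Second,
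\begin{equation}\label{eq:link}
\Delta_\sigma(\xb)=\Delta_{\sigma/F}(\pi_F\xb)
\end{equation}
if $\sigma\supseteq F$ and $\xb$ lies in some cone containing $F$.

\subsection{Max-out-NN with a PWA correction}

Let $\xib(\xb)$ collect the monomials of degrees one and two in $\xb$. A max-out-NN with one hidden layer of width $w_1=2$ and $p_1$ channels per neuron computes
\begin{equation}\label{eq:NN}
\Phi(\xib)=\Wb^{(2)}\begin{pmatrix}
\max\limits_{1\leq i\leq p_1}\{\Wb_i^{(1)}\xib+\bb_i^{(1)}\}\\[2mm]
\max\limits_{p_1<i\leq2p_1}\{\Wb_i^{(1)}\xib+\bb_i^{(1)}\}
\end{pmatrix}+\bb^{(2)},
\end{equation}
where $\Wb^{(1)}_i$ is the $i$-th row of the weight matrix. With the input $\xib(\xb)$, each channel is an arbitrary quadratic in $\xb$.

For $n=1$, it is shown in \cite{TSD2022} that there is a convex PWA function $h$ with $s$ segments for which $\varphi+h$ is the maximum of its segments. Then $\varphi=(\varphi+h)-h$ has the form \eqref{eq:NN} with $p_1=s$. For $n>1$, a partition need not be the partition of a convex PWA function, i.e., it need not have a convex lifting \cite{Aurenhammer1987,Nguyen2018}. A familiar remedy for PWA functions is to extend all facets to hyperplanes (see \cite[Sect.~6]{BGH2025}). It carries over to PWQ functions by taking for $h$ a large multiple of the sum of the distances to these hyperplanes. However, it costs one channel for every cell of the resulting arrangement, and there can be order $N^n$ such cells.

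\section{Max-out-NN of nearly linear size}\label{sec:main}

We keep the decomposition $\varphi=(\varphi+h)-h$ from \cite{TSD2022}, but allow $h$ to be a maximum of quadratics. This does not change the topology \eqref{eq:NN}. The gain is that a quadratic channel can be confined to a thin ellipsoid, so that corrections in different places need not cut through each other.

We first specify what is needed from $h$. Let $\Sigma$ be a fan and let $\Xc\subseteq\Kc$ be compact. A \emph{quadratic lifting} of size $p$ on $\Xc$ is a list of quadratics $h_1,\dots,h_p$ with labels $\sigma_1,\dots,\sigma_p\in\Sigma$ such that
\begin{equation}\label{eq:lifting}
\max_{1\leq l\leq p}\{h_l(\xb)\}-h_i(\xb)\geq\Delta_{\sigma_i}(\xb)^2
\end{equation}
for all $\xb\in\Xc$ and $i\in\{1,\dots,p\}$. Labels may be repeated. We denote the smallest possible size by $L(\Xc)$. Condition \eqref{eq:lifting} only asks that a channel falls behind the maximum at a quadratic rate away from its cone. The next theorem shows that this suffices for convex functions.

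\begin{thm}\label{thm:sufficient}
Let $(h_i,\sigma_i)_{i=1}^p$ be a quadratic lifting on $\Dc$, let $h:=\max_ih_i$, and let $\gamma\geq\operatorname{diam}(\Dc)^2\max_i\norm{\Qb^{(i)}}_2$. Then, for all $\xb\in\Dc$,
\begin{equation}\label{eq:decomposition}
\varphi(\xb)+\gamma h(\xb)=\max_{1\leq i\leq p}\{\varphi_{\sigma_i}(\xb)+\gamma h_i(\xb)\}.
\end{equation}
\end{thm}

\begin{proof}
Fix $\xb\in\Dc$ and a simplex $\Rc_\sigma$. Convexity gives
$$
\varphi(\xb)\geq\varphi_\sigma(\zb)+\nabla\varphi_\sigma(\zb)^\top(\xb-\zb)
$$
for $\zb$ in the interior of $\Rc_\sigma$, and hence for all $\zb\in\Rc_\sigma$. Expanding $\varphi_\sigma$ at $\zb$ yields
$$
\varphi_\sigma(\xb)-\varphi(\xb)\leq\max_i\norm{\Qb^{(i)}}_2\,\norm{\xb-\zb}_2^2.
$$
The point $\xb$ is the convex combination of the vertices with weights $\lambda_v(\xb)$. Moving all weight outside $\sigma$ to one vertex of $\sigma$ produces a point $\zb\in\Rc_\sigma$ with $\norm{\xb-\zb}_2\leq\operatorname{diam}(\Dc)\Delta_\sigma(\xb)$. Together with \eqref{eq:lifting}, this shows
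$$
\varphi_{\sigma_i}(\xb)-\varphi(\xb)\leq\gamma\Delta_{\sigma_i}(\xb)^2\leq\gamma\big(h(\xb)-h_i(\xb)\big)
$$
for every $i$. Thus no term on the right of \eqref{eq:decomposition} exceeds the left-hand side. For an index with $h_i(\xb)=h(\xb)$, condition \eqref{eq:lifting} forces $\xb\in\Rc_{\sigma_i}$, so this term attains equality.
\end{proof}

\begin{rem}
Suppose that the triangulation has a convex PWA lifting $H$ with pairwise distinct segments $H_\sigma$. Then $H-H_\sigma=\sum_{v\notin\sigma}(H(v)-H_\sigma(v))\lambda_v\geq c\Delta_\sigma\geq c\Delta_\sigma^2$ on $\Dc$ for some $c>0$. Hence, the functions $H_\sigma/c$ form a quadratic lifting of size $N$. For $n=1$, such an $H$ always exists, and Theorem~\ref{thm:sufficient} returns the bound $p_1=s$ of \cite{TSD2022}.
\end{rem}

It remains to find small quadratic liftings for arbitrary triangulations. The first ingredient states that local liftings can be glued at additive cost. It can be seen as a counting analogue of Hartman's local-to-global principle for differences of convex functions \cite{Hartman1959}.

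\begin{lem}\label{lem:glue}
Let $\Xc\subseteq\Kc$ be compact and let $E_1,\dots,E_r$ be quadratics with $\max_jE_j>0$ on $\Xc$. Then
$$
L(\Xc)\leq\sum_{j=1}^rL\big(\Xc\cap\{E_j\geq0\}\big).
$$
\end{lem}

\begin{proof}
Let $(h_{j,i},\sigma_{j,i})_i$ be a lifting on the $j$-th set. Choose $\delta,H>0$ such that $\max_jE_j\geq\delta$, $|h_{j,i}|\leq H$, and $\Delta_\sigma^2\leq H$ on $\Xc$ for all $j$, $i$, and $\sigma$. We claim that the quadratics
$$
h_{j,i}+\frac{3H}{\delta}E_j
$$
with labels $\sigma_{j,i}$ form a lifting on $\Xc$. Fix $\xb\in\Xc$ and a pair $(j,i)$. If $E_j(\xb)\geq0$, then \eqref{eq:lifting} already holds with the maximum restricted to the entries having the same $j$. If $E_j(\xb)<0$, the entry is at most $H$, while the overall maximum is at least $2H$. The gap is then at least $H\geq\Delta_{\sigma_{j,i}}(\xb)^2$.
\end{proof}

The second ingredient is a cover by ellipsoids, each of which meets only cones around one face. Their centers lie on a geometric grid. Covers of this kind are known for single convex bodies, see \cite{EHN2011} for the cube and \cite{AM2018} for Macbeath ellipsoids. Here, the ellipsoids must also cover the faces between the cones, so we use a separate scale for each face dimension. Set
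$$
\rho:=(4m\kappa)^{-2},\qquad\delta_j:=\frac{\rho^j}{2m\kappa},\qquad
\Gc(t):=\Big\{\big(1+\tfrac1{8m}\big)^{-i}\;\Big|\;i\in\N_0\Big\}\cap[t,1].
$$
Since $\ln(1+\frac1{8m})\geq\frac1{9m}$, we have $|\Gc(t)|\leq1+9m\ln(1/t)$ for $t\in(0,1]$. In particular,
\begin{equation}\label{eq:G}
G:=|\Gc(\rho^m)|\leq19m^2\ln(4m\kappa),\qquad G_0:=|\Gc(1/m)|\leq9m^2.
\end{equation}
For every face $F$ with $j\geq1$ generators, we fix one cone $\sigma\supseteq F$. For $\ab\in\Gc(\rho^j)^F$, we then define
\begin{equation}\label{eq:E}
E_{F,\ab}(\xb):=\frac14-\sum_{v\in F}\Big(\frac{\lambda^\sigma_v(\xb)-a_v}{a_v}\Big)^2-\sum_{v\in\sigma\setminus F}\Big(\frac{\lambda_v^\sigma(\xb)}{\delta_j}\Big)^2.
\end{equation}

\begin{lem}\label{lem:cover}
Consider a fan of dimension $d\in\{1,\dots,m\}$ in which \eqref{eq:kappa} holds for cones sharing a generator, and let $\Sc:=\{\xb\in\Kc\mid\rho\leq\max_v\lambda_v(\xb)\leq1\}$.
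\begin{enumerate}
\item[(i)] If $\xb\in\Kc$ and $E_{F,\ab}(\xb)\geq0$, then $\xb$ lies in a cone containing $F$.
\item[(ii)] For every $\xb\in\Sc$, there is a pair $(F,\ab)$ with $E_{F,\ab}(\xb)>0$ and $\max_va_v\geq\max_v\lambda_v(\xb)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $v\in F$ and let $\sigma$ be the cone chosen for $F$. On any cone $\tau$, the function $\lambda_v$ is either zero or equal to $\lambda_v^\tau$. In the latter case, $\tau$ and $\sigma$ share $v$, so $|\lambda_v^\tau(\cdot)|\leq\norm{\cdot}_\tau\leq\kappa\norm{\cdot}_\sigma$. Since $\Kc$ is convex, $\lambda_v$ is therefore $\kappa$-Lipschitz on all of $\Kc$ with respect to $\norm{\cdot}_\sigma$.

Now, $E_{F,\ab}(\xb)\geq0$ implies $\lambda^\sigma_v(\xb)\geq a_v/2\geq\rho^j/2$ for $v\in F$ and $|\lambda_v^\sigma(\xb)|\leq\delta_j/2$ for $v\in\sigma\setminus F$. Thus $\zb:=\sum_{v\in F}\lambda_v^\sigma(\xb)v$ lies in the face $F$, and $\norm{\xb-\zb}_\sigma\leq m\delta_j/2=\rho^j/(4\kappa)$. For every $v\in F$, we obtain
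$$
\lambda_v(\xb)\geq\lambda_v(\zb)-\kappa\norm{\xb-\zb}_\sigma\geq\rho^j/4>0.
$$
Hence, every cone in which $\xb$ lies contains $F$.

(ii) Let $\xb$ lie in the cone $\tau$, and sort its $d$ coordinates in decreasing order. Let $j$ be the largest index for which the $j$-th coordinate is at least $\rho^j$. Such an index exists because $\xb\in\Sc$. Let $F\subseteq\tau$ consist of the first $j$ generators. All remaining coordinates are smaller than $\rho^{j+1}$. The cone $\sigma$ chosen for $F$ shares a generator with $\tau$, so $\ub:=\sum_{v\in\tau\setminus F}\lambda_v(\xb)v$ satisfies $\norm{\ub}_\sigma\leq m\kappa\rho^{j+1}$.

For $v\in F$, let $a_v$ be the smallest element of $\Gc(\rho^j)$ with $a_v\geq\lambda_v(\xb)$. Then $|\lambda_v(\xb)-a_v|\leq a_v/(8m)$ and $a_v\geq\delta_j$. Since $\xb=\sum_{v\in F}\lambda_v(\xb)v+\ub$, the absolute values of the $d$ fractions in parentheses in \eqref{eq:E} sum to at most
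$$
\frac{j}{8m}+\frac{\norm{\ub}_\sigma}{\delta_j}\leq\frac18+2m^2\kappa^2\rho=\frac14.
$$
Therefore, $E_{F,\ab}(\xb)\geq\frac14-\frac1{16}>0$.
\end{proof}

Inside each ellipsoid, the problem reduces to a link, which has smaller dimension. This leads to the following bound.

\begin{thm}\label{thm:existence}
Every triangulation of a convex polytope $\Dc\subset\R^n$ with $N$ simplices and distortion $\kappa$ has a quadratic lifting on $\Dc$ of size at most
\begin{equation}\label{eq:bound}
\overline{p}:=9m^3\big(95m^4\ln(4m\kappa)\big)^nN,\qquad m=n+1.
\end{equation}
\end{thm}

\begin{proof}
Let $B:=4m^2G$. We first prove the following claim by induction on $d\in\{0,\dots,n\}$.

\smallskip
\emph{If a $d$-dimensional fan has $N'$ cones and \eqref{eq:kappa} holds for all pairs of them, then $L(\Xc)\leq B^dN'$ for every compact $\Xc\subseteq\Kc$.}
\smallskip

For $d=0$, the zero function is a lifting. Let $d\geq1$ and assume the claim in smaller dimensions.

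\emph{Step 1: a lifting on $\Sc$.} Let $N_F$ be the number of cones containing the face $F$. The set $\Kc\cap\{E_{F,\ab}\geq0\}$ is compact. By induction, its image under $\pi_F$ has a lifting $(h_i,\sigma_i/F)_i$ of size at most $B^{d-|F|}N_F$ with respect to $\Sigma/F$. By Lemma~\ref{lem:cover}(i) and \eqref{eq:link}, the pairs $(h_i\circ\pi_F,\sigma_i)$ form a lifting on the set itself. Thus
\begin{equation}\label{eq:local}
L\big(\Kc\cap\{E_{F,\ab}\geq0\}\big)\leq B^{d-|F|}N_F.
\end{equation}
There are at most $G^j$ vectors $\ab$ for a face with $j$ generators, and $\sum_{|F|=j}N_F=\binom djN'$. Lemmas~\ref{lem:glue} and~\ref{lem:cover}(ii) therefore give
\begin{equation}\label{eq:shell}
L(\Sc)\leq N'\sum_{j=1}^d\binom djG^jB^{d-j}\leq N'B^d\sum_{j\geq1}(4m)^{-j}\leq\frac{N'B^d}{2m}.
\end{equation}

\emph{Step 2: from $\Sc$ to any compact set.} Let $(h_i,\sigma_i)_i$ be a smallest lifting on $\Sc$. Fix a cone $\sigma_0$, let $t$ range over the $2d$ linear forms $\pm\lambda_v^{\sigma_0}$, and consider the norm $|\xb|:=\max_tt(\xb)$. With $c:=1/(2m\kappa)$, the expression
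$$
h_{t,i}(\xb):=\Big(\frac{t(\xb)}{c}\Big)^2h_i\Big(\frac{c\,\xb}{t(\xb)}\Big)
$$
extends to a quadratic form on $V$. Given a compact $\Xc\subseteq\Kc$, homogeneity of degree two allows us to choose $H>0$ such that $|h_{t,i}(\xb)|\leq H|\xb|$ and $\Delta_\sigma(\xb)^2\leq H|\xb|$ on $\Xc$ for all $t$, $i$, and $\sigma$. We show that the quadratics
$$
h_{t,i}+6Ht
$$
with labels $\sigma_i$ form a lifting on $\Xc$. At $\xb=\zerob$, both sides of \eqref{eq:lifting} vanish. For $\xb\neq\zerob$ and a pair $(t,i)$, there are two cases.

If $t(\xb)<|\xb|/2$, the entry is at most $4H|\xb|$ and the overall maximum is at least $5H|\xb|$. The gap is at least $H|\xb|\geq\Delta_{\sigma_i}(\xb)^2$.

If $t(\xb)\geq|\xb|/2$, the point $\yb:=c\xb/t(\xb)\in\Kc$ satisfies $c\leq\norm{\yb}_{\sigma_0}\leq2mc$. Comparing $\sigma_0$ by \eqref{eq:kappa} with a cone in which $\yb$ lies, we find
$$
\rho\leq\frac{c}{m\kappa}\leq\max_v\lambda_v(\yb)\leq2mc\kappa=1.
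$$
So $\yb\in\Sc$. Multiplying \eqref{eq:lifting} at $\yb$ by $(t(\xb)/c)^2$ gives $\max_lh_{t,l}(\xb)-h_{t,i}(\xb)\geq\Delta_{\sigma_i}(\xb)^2$. The required gap is thus attained among the entries with the same $t$.

Consequently, $L(\Xc)\leq2d\,L(\Sc)\leq B^dN'$ by \eqref{eq:shell}, which proves the claim.

\emph{Step 3: the triangulation.} The claim applies to every link of the $m$-dimensional fan of the triangulation. Hence, \eqref{eq:local} holds for this fan with $d=m$. On $\Dc$, we have $1/m\leq\max_v\lambda_v\leq1$. By Lemma~\ref{lem:cover}(ii), we therefore only need vectors $\ab$ with some entry in $\Gc(1/m)$. For a face with $j$ generators, there are at most $jG_0G^{j-1}$ of these. Lemma~\ref{lem:glue} yields
$$
L(\Dc)\leq N\sum_{j=1}^m\binom mj\,jG_0G^{j-1}B^{m-j}=mG_0(G+B)^nN.
$$
With $G+B\leq5m^2G$ and \eqref{eq:G}, this is at most $\overline{p}$. Finally, quadratics on $\R^m$ restrict to quadratics in $\xb$ on the points $(\xb,1)$.
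\end{proof}

Theorems~\ref{thm:sufficient} and~\ref{thm:existence} together give our main result.

\begin{cor}\label{cor:main}
Let $\varphi$ be a convex PWQ function on a convex polytope in $\R^n$ that is quadratic on each simplex of a triangulation with $N$ simplices and distortion $\kappa$. Then $\varphi$ is represented exactly by a max-out-NN with input $\xib(\xb)$, one hidden layer of width $w_1=2$, and
$$
p_1\leq\overline{p}=O\big(N\ln^n(2\kappa)\big).
$$
The second neuron can be chosen to depend only on the triangulation.
\end{cor}

\begin{proof}
Take the lifting $(h_i,\sigma_i)_{i=1}^{p_1}$ from Theorem~\ref{thm:existence} and $\gamma$ as in Theorem~\ref{thm:sufficient}. Define the weights and biases by
\begin{align*}
\Wb_i^{(1)}\xib(\xb)+\bb_i^{(1)}&=\varphi_{\sigma_i}(\xb)+\gamma h_i(\xb), & \Wb^{(2)}&=\begin{pmatrix}1&-\gamma\end{pmatrix},\\
\Wb_{p_1+i}^{(1)}\xib(\xb)+\bb_{p_1+i}^{(1)}&=h_i(\xb), & \bb^{(2)}&=0.
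\end{align*}
Then $\Phi(\xib(\xb))=\varphi(\xb)$ on $\Dc$ by \eqref{eq:decomposition}.
\end{proof}

\begin{rem}
The bound can be expressed in the data of \eqref{eq:PWQ}. Assume that the $s$ regions meet in common faces and that each is given by at most $f$ inequalities with $b$-bit integer coefficients. A pulling triangulation \cite{DRS2010} adds no vertices and has at most one simplex per complete flag of faces, so $N\leq sf^n$. By \eqref{eq:bits}, we get $p_1=O(s\,b^n)$ for fixed $n$ and $f$. Moreover, Corollary~\ref{cor:main} extends to all continuously differentiable PWQ functions. These become convex after adding $M\norm{\xb}_2^2$ with large $M$, and this term can be subtracted again in the first neuron.
\end{rem}

\section{Examples and lower bounds}\label{sec:examples}

We examine Corollary~\ref{cor:main} on two families of examples. The first shows that it has the optimal order for bounded distortion. The second shows that quadratic terms in the second neuron, the dependence on $\kappa$, and convexity are all needed. We consider representations
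\begin{equation}\label{eq:gh}
\psi=g-h,\qquad g=\max_l\{g_l\},\qquad h=\max_{1\leq l\leq p}\{h_l\}
\end{equation}
on $\Dc$ with finitely many quadratics $g_l$ and pairwise distinct quadratics $h_l$. Adding $M\norm{\xb}_2^2$ to $\psi$ only changes the $g_l$. A lower bound on $p$ for a continuously differentiable PWQ function $\psi$ therefore also holds for a convex one on the same triangulation. Both families rely on the following observation.

\begin{lem}\label{lem:plateau}
Assume that $\psi$ in \eqref{eq:gh} takes pairwise distinct constant values $c_\Wc$ on finitely many full-dimensional polytopes $\Wc\subseteq\Dc$. Then there are pairwise disjoint nonempty sets $I_\Wc\subseteq\{1,\dots,p\}$ with $h=\max_{l\in I_\Wc}h_l$ on $\Wc$.
\end{lem}

\begin{proof}
Let $I_\Wc$ contain those $l$ for which $h_l=h$ somewhere on $\Wc$ and $h_l+c_\Wc$ is one of the quadratics in $g$. Consider a point of $\Wc$ that avoids the zeros of all nonzero polynomials of the form $g_{l'}-h_l-c_\Wc$. At such a point, every maximizing index of $h$ belongs to $I_\Wc$. These points are dense in $\Wc$, so $h=\max_{l\in I_\Wc}h_l$ on $\Wc$.

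Suppose that $l\in I_\Wc\cap I_{\Wc'}$ with $c_\Wc>c_{\Wc'}$. At a point of $\Wc'$ where $h_l=h$, we get $c_{\Wc'}=g-h\geq c_\Wc$, a contradiction.
\end{proof}

In particular, if there are at least two such polytopes, neither $\psi$ nor $-\psi$ is a maximum of quadratics. The two output weights in \eqref{eq:NN} must then have opposite signs, so \eqref{eq:gh} covers all two-neuron networks for these functions.

\subsection{PWQ functions on grids}

Let $\chi:[0,3k]\to\R$ be a continuously differentiable PWQ function with integer breakpoints that equals $j$ on $[3j,3j+1]$ for $j\in\{0,\dots,k-1\}$. Then $\psi(\xb):=\sum_{i=1}^nk^{i-1}\chi(x_i)$ takes distinct constant values on $k^n$ unit cubes, and Lemma~\ref{lem:plateau} gives $p\geq k^n$. The standard triangulation of the unit cubes in $[0,3k]^n$ has $N=n!(3k)^n$ simplices and $\kappa=O(1)$. Hence, the bound $p_1=O(N)$ for bounded distortion is optimal up to a constant in every dimension.

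\subsection{PWQ functions on interlocking rods}

\begin{thm}\label{thm:lower}
For every integer $k\geq2$, the following functions exist, each on a triangulation with $N=O(k^3)$ simplices.
\begin{enumerate}
\item[(i)] A convex PWQ function with $n=3$ and $\ln\kappa=O(\ln k)$ for which every representation \eqref{eq:gh} with affine $h_l$ has $p\geq k^4/20$.
\item[(ii)] A convex PWQ function with $n=3$ and $\ln\kappa=O(k\ln k)$ for which every representation \eqref{eq:gh} has $p\geq k^4/20$.
\item[(iii)] A continuous, nonconvex PWA function with $n=4$ and $\ln\kappa=O(\ln k)$ for which every representation \eqref{eq:gh} has $p\geq k^4/20$.
\end{enumerate}
\end{thm}

For the function in (i), Corollary~\ref{cor:main} needs only $O(k^3\ln^3k)$ channels. It thus improves by a polynomial factor on every representation with a PWA correction, including those in \cite{TSD2025}. By (ii), the factor $\ln^n(2\kappa)$ cannot be replaced by $o(\ln\kappa/\ln\ln\kappa)$ for $n=3$.

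The examples use three interlocking families of rods. This configuration is attributed to Thurston and is known from lower bounds for binary space partitions \cite{PY1992}, where the exponent $4/3$ was obtained by Hershberger and Suri \cite{HS2003}. We need a different argument, because the set on which a quadratic channel is maximal can be curved and disconnected. We start with an obstruction at a point where three rods meet. Indices of coordinate directions are taken modulo $3$, and $\theta:=1/(6k^2)$.

\begin{lem}\label{lem:junction}
There is an integer $T\geq96$ with $T=O(k^{16})$ and the following property. Let each of $\Ac_1,\Ac_2,\Ac_3\subset[1,2]$ consist of three numbers with mutual distances at least $\theta$, and let
$$
\Xc_i:=\{z\eb_i+\eb_{i+1}-a\eb_{i+2}\mid|z|\leq48,\ a\in\Ac_i\}.
$$
If quadratics $f_1,f_2,f_3$ satisfy $f_i=\max\{f_1,f_2,f_3\}$ on $\Xc_i\cup T\Xc_i$ for every $i$, then $f_1=f_2=f_3$. For affine $f_i$, the condition on the sets $\Xc_i$ suffices.
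\end{lem}

\begin{proof}
Write $f_i-f_{i+1}=A_i+P_i$ with $A_i$ affine and $P_i$ a quadratic form. Let $\alpha$ and $\beta$ be the largest absolute coefficients among the $A_i$ and among the $P_i$, respectively. We have $A_1+A_2+A_3=0$. Further, $A_i+P_i$ is nonnegative on $\Xc_i$ and nonpositive on $\Xc_{i+1}$. On all three sets, $|A_i|\leq C\alpha$ and $|P_i|\leq C\beta$ with an absolute constant $C$.

We first bound $\alpha$. We know that $A_i\geq-C\beta$ on $\Xc_i$ and $A_i\leq C\beta$ on $\Xc_{i+1}$. Evaluating at $z=\pm48$ shows that the coefficients of $x_i$ and $x_{i+1}$ in $A_i$ are at most $\omega:=(C\beta+4\alpha)/48$ in absolute value. Since the $A_i$ sum to zero, all their linear coefficients are at most $2\omega$ in absolute value. Evaluating at $z=0$ now bounds the constant terms by $C\beta+6\omega$. Thus $\alpha\leq C\beta+6\omega=\frac98C\beta+\frac12\alpha$, that is, $\alpha\leq\frac94C\beta$.

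Next, we bound $\beta$. For $a\in\Ac_i$ and $a'\in\Ac_{i+1}$, the point
$$
\yb:=-a'\eb_i-a^{-1}\eb_{i+1}+\eb_{i+2}
$$
lies in $\Xc_{i+1}$, and $-a\yb$ lies in $\Xc_i$. Hence, $P_i(\yb)\leq C\alpha$ and $P_i(\yb)=a^{-2}P_i(-a\yb)\geq-C\alpha$. These nine points form a bounded $3\times3$ grid with spacing at least $\theta/4$ in the plane $x_{i+2}=1$. The restriction of $P_i$ to this plane has the same coefficients as $P_i$, so Lagrange interpolation gives $\beta=O(\theta^{-4}\alpha)$.

In summary, $\alpha\leq\Gamma\beta$ and $\beta\leq\Gamma\alpha$ for some $\Gamma=O(k^8)$ that depends only on $k$. In the affine case, $\beta=0$ and hence $\alpha=0$. In general, we also apply the second inequality to the functions $f_i(T\,\cdot)$ and get $T^2\beta\leq\Gamma T\alpha\leq\Gamma^2T\beta$. Any $T>\Gamma^2$ forces $\alpha=\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\varepsilon:=T^{-2}$ for (i) and (iii), and $\varepsilon:=T^{-2k}$ for (ii).

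\emph{Step 1: rods and wedges.} Let $\Dc:=[1,2k+1]^3$. For $\vb\in\{2,4,\dots,2k\}^3$ and a direction $i$, the \emph{rod} through $\vb$ is the subset of $\Dc$ on which
$$
r:=x_{i+1}-v_{i+1}\in[0,1]\quad\text{and}\quad q:=v_{i+2}-x_{i+2}\in[0,1].
$$
There are $3k^2$ rods, each a union of unit cubes. Their interiors are disjoint, because $\lfloor x_{i+2}\rfloor$ is odd inside rods of direction $i$ and even inside rods of direction $i+1$. For $w\in\{0,\dots,k-1\}$ and $a_w:=1+w/k$, each rod contains the \emph{wedge} $\Wc$ and the enclosing cell $\Bc$ given by
\begin{align*}
\Wc:&\quad\tfrac32\leq x_i\leq2k+\tfrac12, & \varepsilon&\leq r\leq\tfrac14, & a_wr&\leq q\leq\big(a_w+\tfrac1{2k}\big)r,\\
\Bc:&\quad1\leq x_i\leq2k+1, & \tfrac\varepsilon2&\leq r\leq\tfrac13, & \big(a_w-\tfrac1{4k}\big)r&\leq q\leq\big(a_w+\tfrac3{4k}\big)r.
\end{align*}
There are $k^3$ wedges per direction, and the cells have disjoint interiors.

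\emph{Step 2: the function.} We smooth the indicator of a slightly enlarged wedge by averaging along two directions, as is done for box splines \cite{BHR1993}. Let $\Wc(\eta)$ arise from $\Wc$ by relaxing each of its six inequalities by $\eta$. For $\eta:=\varepsilon/(32k)$, the set $\Wc(2\eta)$ lies in the interior of $\Bc$. Let $\ub(t_1,t_2)$ be the displacement $\frac\eta5(t_1-t_2,\,t_1+t_2,\,-t_1)$ in the coordinates $(x_i,r,q)$, and define
$$
\psi_\Wc(\xb):=\operatorname{area}\{(t_1,t_2)\in[0,1]^2\mid\xb+\ub(t_1,t_2)\in\Wc(\eta)\}.
$$
The displacement changes the slack of each inequality by at most $\eta$. Hence, $\psi_\Wc=1$ on $\Wc$ and $\psi_\Wc=0$ outside $\Wc(2\eta)$.

The polygon in this definition is cut out by ten lines with fixed normals and with offsets that are affine in $\xb$. The normals are proportional to $(1,0)$, $(0,1)$, $(1,-1)$, $(1,1)$, and $(a+1,a)$ for two distinct values $a\in[1,2]$. Thus two lines are parallel only if they bound a strip of fixed positive width. The partial derivative of the area with respect to an offset is a constant multiple of the length of the corresponding edge. This length has the form $\max\{0,\min U-\max U'\}$, where $U$ and $U'$ are sets of $O(1)$ affine functions of $\xb$ that describe the intersections with the nonparallel lines. It is therefore continuous and PWA. So $\psi_\Wc$ is continuously differentiable, and it is quadratic on each cell of an arrangement of $O(1)$ planes.

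We choose distinct numbers $c_\Wc$ and set $\psi:=\sum_\Wc c_\Wc\psi_\Wc$. The functions in (i) and (ii) are $\psi+M\norm{\xb}_2^2$, with $M$ large enough to ensure convexity.

\emph{Step 3: the triangulation.} We cut each cell $\Bc$ by its $O(1)$ planes. The $k$ cells in a rod form a prism over a trapezoid inside the open unit square. We split the rest of the rod into four convex prisms by cutting successively along the sides of the trapezoid. The part of $\Dc$ outside the rods is split into unit cubes. This gives $O(k^3)$ convex polytopes with $O(1)$ facets each, and $\psi$ is quadratic on each of them. Every point lies in $O(1)$ polytopes. Each of the $12k^2$ outer prisms meets $O(k)$ polytopes, and every other polytope meets $O(1)$.

Consequently, the two-dimensional intersections of pairs of polytopes, together with the facets in $\partial\Dc$, are $O(k^3)$ polygons with $O(1)$ vertices each. We subdivide their edges at all polygon vertices. We then cone the boundary of each polygon from the mean of its original vertices, and afterwards do the same for each polytope. As every vertex lies in $O(1)$ polygons, this yields a triangulation with $O(k^3)$ tetrahedra. Each vertex is obtained from the above data by $O(1)$ arithmetic operations, so it is rational with $O(\ln(k/\varepsilon))$ bits. The claimed bounds on $\kappa$ follow from \eqref{eq:bits}.

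\emph{Step 4: colors along lines.} Consider a representation \eqref{eq:gh} of $\psi$ and the sets $I_\Wc$ from Lemma~\ref{lem:plateau}. We color each point of $\Wc$ by the smallest $l\in I_\Wc$ with $h_l=h$ at that point. For $l<l'$, color $l$ implies $h_l-h_{l'}\geq0$ and color $l'$ implies $h_l-h_{l'}<0$. On a line, a quadratic is convex or concave, so one of these two inequalities defines an interval. Thus two colors never alternate in the pattern $l,l',l,l'$ or its reverse. A sequence over $\mu$ symbols without such an alternation and without equal neighbors has length at most $2\mu-1$ \cite{DS1965}. It follows that, among any disjoint collinear segments in $\Wc$, at most $2|I_\Wc|$ contain more than one color.

\emph{Step 5: proof of (ii).} Choose $\vb\in\{2,4,\dots,2k\}^3$, $j\in\{1,\dots,k\}$, and $w_i,\nu_i\in\{0,\dots,k-1\}$ for $i\in\{1,2,3\}$ independently and uniformly at random. Let $\Wc_i$ be wedge number $w_i$ in the rod of direction $i$ through $\vb$. It is uniformly distributed among the $k^3$ wedges of that direction. Set
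$$
r_j:=T^{-2j},\qquad\Ac_i:=a_{w_i}+3\nu_i\theta+\{0,\theta,2\theta\}.
$$
In terms of the parametrization $\vb+z\eb_i+r(\eb_{i+1}-a\eb_{i+2})$, we consider ten straight segments in $\Wc_i$:
\begin{itemize}
\item six with $z\in[-\frac12,\frac12]$, one for each $r\in\{r_j,Tr_j\}$ and $a\in\Ac_i$;
\item three with $r\in[r_j,Tr_j]$ and $z=0$, one for each $a\in\Ac_i$;
\item one with $a\in[\min\Ac_i,\max\Ac_i]$, $z=0$, and $r=r_j$.
\end{itemize}
Their union is connected and, since $48Tr_j\leq\frac12$, it contains $\vb+r_j(\Xc_i\cup T\Xc_i)$.

For a segment of the first, second, or third kind, fix all random choices except $v_i$, $j$, or $\nu_i$, respectively. The wedge is then fixed, and the segment ranges over $k$ disjoint collinear segments. By Step~4, it contains more than one color with conditional probability at most $2|I_{\Wc_i}|/k$. The probability that this happens for any of the thirty segments is therefore at most
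$$
\frac{20}{k}\cdot\frac1{k^3}\sum_\Wc|I_\Wc|\leq\frac{20p}{k^4}.
$$
If $p<k^4/20$, there is an outcome in which each of the three unions has a single color $l_i\in I_{\Wc_i}$. Lemma~\ref{lem:junction}, applied to $f_i(\yb):=h_{l_i}(\vb+r_j\yb)$, gives $h_{l_1}=h_{l_2}=h_{l_3}$. This is impossible, since the sets $I_{\Wc_i}$ are disjoint and the $h_l$ are distinct.

\emph{Step 6: proof of (i) and (iii).} For affine $h_l$, we repeat Step~5 with the fixed value $j=1$ and keep only the four segments per direction on which $r=r_1$. Their union is connected and contains $\vb+r_1\Xc_i$. The affine case of Lemma~\ref{lem:junction} then gives (i).

This argument only uses the values of $\psi$ on the wedges. It therefore also applies to the PWA interpolant $\tilde\psi$ of $\psi$ on the triangulation, because $\psi$ is constant on every tetrahedron that meets the interior of a wedge. Define $\Psi(t\xb,t):=t\tilde\psi(\xb)$ for $\xb\in\Dc$ and $t\in[0,1]$. This function is continuous and PWA on a pyramid in $\R^4$. Coning the triangulation from the origin preserves the number of simplices and the bit lengths. If $\Psi=g-h$ as in \eqref{eq:gh}, the one-sided derivative at $t=0$ gives
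$$
\tilde\psi(\xb)=\max_{l:\,g_l(\zerob)=g(\zerob)}\nabla g_l(\zerob)^\top(\xb,1)-\max_{l:\,h_l(\zerob)=h(\zerob)}\nabla h_l(\zerob)^\top(\xb,1).
$$
This represents $\tilde\psi$ with at most $p$ affine channels in the second neuron, so $p\geq k^4/20$. By Lemma~\ref{lem:plateau}, $\tilde\psi$ is not a maximum of affine functions, so $\Psi$ is not convex.
\end{proof}

\section{Conclusions and outlook}\label{sec:conclusion}

We have shown that, in any fixed dimension, a convex PWQ function on a triangulation with $N$ simplices and distortion $\kappa$ is computed exactly by two max-out neurons with $O(N\ln^n(2\kappa))$ channels (see Cor.~\ref{cor:main}). The linear bound of \cite{TSD2022} for scalar inputs thus persists up to a logarithmic factor, and it persists with the optimal order for shape-regular triangulations. Theorem~\ref{thm:lower} shows that a PWA second neuron cannot achieve this in general. For the design of networks, this means that the quadratic inputs should be fed to both neurons.

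Two quantitative questions remain open. The exact dependence on $\kappa$ is unknown. For $n=3$, it lies between $\ln\kappa/\ln\ln\kappa$ and $\ln^3\kappa$. Moreover, the constant in \eqref{eq:bound} is large and has not been optimized. Since Lemma~\ref{lem:glue} accepts any cover, ellipsoids adapted to a given MPC partition may lead to much smaller networks in practice.

\end{document}
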